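# A Complete Isomorphism Test on Combinatorial Complexes: Quasipolynomial in the Nodes and Polynomial in the Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Lehman tests on combinatorial complexes take time polynomial in the number of cells, but they do not decide isomorphism. For a complex with $n$ nodes and $m$ cells, the known complete tests take time $2^{O(n)}$ or $m^{(\log n)^{O(1)}}$. We give a deterministic algorithm that computes a canonical form and the automorphism group of any combinatorial complex, given as a list of cells, in time
$$2^{(\log n)^{O(1)}}\cdot m^{O(1)}.$$
No bound on the ranks or the cell sizes is needed. For hypergraphs, this answers Babai's question of whether isomorphism can be tested in time quasipolynomial in the number of vertices and polynomial in the number of edges. The proof combines a dimension bound for local statistics with a form of message passing whose messages are cosets of permutation groups. The algorithm is group-theoretic, and it uses published results that depend on the classification of finite simple groups.

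## 1. Introduction

Combinatorial complexes (CCs) describe higher-order data by ranked subsets of a node set (Hajij et al., 2022). They include graphs, hypergraphs, simplicial complexes, and cell complexes whose cells are determined by their nodes. Their size has two very different parameters: a graph on $n$ nodes has fewer than $n^2$ edges, whereas a complex can have anywhere from $n$ to $2^n-1$ cells.

Anonymous (2026) studies the Combinatorial Complex Weisfeiler-Lehman (CCWL) test as a common isomorphism test for these domains. Its cost is polynomial in the number $m$ of cells. Lemma 4.4 of that paper states that two complexes are isomorphic exactly when their CCWL histograms agree. Only the forward implication holds: a hexagon and two disjoint triangles have the same histograms. Passing to any fixed higher order does not repair this (Cai et al., 1992; Akbari et al., 2026).

The question behind that lemma remains. Can a test be complete and still depend only polynomially on the number of cells? Since graphs are complexes, some dependence on $n$ has to be allowed for graph isomorphism, which takes quasipolynomial time (Babai, 2016). The natural target is therefore quasipolynomial in $n$ and polynomial in $m$. Babai (2018) posed this problem for hypergraphs; see also Grohe & Neuen (2021). To our knowledge, even a bound of $2^{o(n)}m^{O(1)}$ was open.

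We reach this target. Our algorithm keeps a permutation group $G$ that contains all automorphisms of the complex. If $G$ does not preserve the complex, we show that the failure is visible in a table of local counts whose size is polynomial in $m$, up to a quasipolynomial factor in $n$. We canonize that table, replace $G$ by its stabilizer, and repeat.

**Contributions:**

- **(Algorithmic)** We compute canonical forms and automorphism groups of arbitrary CCs in time quasipolynomial in the nodes and polynomial in the cells (Theorem 4.1).
- **(Structural)** For any permutation group and any set family that it does not preserve, we find a small table of counts that witnesses this (Lemma 4.8). We also show how to canonize such tables (Theorem 4.7).
- **(Expressivity)** Within the same time bound we compute the finest isomorphism-invariant coloring of cells. Initialized with it, CCWL is complete (Corollary 5.1).

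## 2. Related Works

**Expressive Power of Topological Deep Learning.** Refinement tests have been developed for simplicial and cell complexes (Bodnar et al., 2021a;b) and for CCs (Anonymous, 2026). Akbari et al. (2026) prove that the higher-order CCWL hierarchy is strict. Eitan et al. (2025) exhibit invariants that higher-order message passing misses, and they obtain full expressivity with high-order tensors.

**Complete Tests for Higher-order Structures.** Table 1 lists the general bounds. Babai & Codenotti (2008) give a moderately exponential algorithm for small hyperedges. Schweitzer & Wiebking (2019) obtain $n^{O(d)}m^{O(1)}$ when isomorphisms must lie in a given group whose composition factors embed in $\mathrm{Sym}(d)$. Recent preprints lower the exponent for graphs (arXiv:2612.39483, arXiv:2612.35979). Applied to incidence graphs, their bounds are still not polynomial in $m$.

*Table 1.* Complete tests for complexes with $n$ nodes and $m\ge n$ cells.

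| Method | Time |
|---|---|
| Luks (1999); Schweitzer & Wiebking (2019) | $2^{O(n)}$ |
| Babai (2016; 2019), on the incidence graph | $m^{(\log m)^{O(1)}}$ |
| Wiebking (2020); Neuen (2022) | $m^{(\log n)^{O(1)}}$ |
| Theorem 4.1 | $2^{(\log n)^{O(1)}}m^{O(1)}$ |

**Origins of the Techniques.** Recursion on orbits and blocks goes back to Luks (1982) and, for hypergraphs, Miller (1983). Dynamic programming over subsets comes from Luks (1999). Summarizing an object by a labeling coset follows Babai & Luks (1983) and Schweitzer & Wiebking (2019). Our treatment of large alternating quotients builds on Babai (2016). The dimension argument extends the bounds of Rao (1947) and Ray-Chaudhuri & Wilson (1975), using a decomposition in the style of Efron & Stein (1981). The new steps are the dimension bound for general groups (Lemmas 4.6 and 4.8) and the recursion that keeps the exponent of $m$ constant (Theorem 4.7).

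## 3. Preliminaries

Throughout, $S=\{1,\dots,n\}$ with $n\ge2$, and logarithms are to base 2. We write $\mathrm{qp}(n)$ for a bound of the form $2^{O((\log n)^a)}$ with an absolute constant $a$. Different occurrences may denote different bounds.

**Definition 3.1 (Combinatorial Complex).** A CC is a triple $(S,\mathcal C,\mathrm{rk})$. Here $\mathcal C$ is a family of nonempty subsets of $S$ containing all singletons, and $\mathrm{rk}:\mathcal C\to\mathbb Z_{\ge0}$ is monotone under inclusion and zero on singletons. Cells may also carry features from an ordered set. An *isomorphism* is a bijection of nodes that maps the cells onto the cells and preserves ranks and features.

A complex is given by listing its $m=|\mathcal C|$ cells. We leave the initial sorting of ranks and features out of the time bounds. A hypergraph becomes a CC if its edges of size at least two get rank one and its singleton edges are recorded as features.

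Groups act on the left, and $G_x$ is the stabilizer of $x$. For a composite object $x$ we also write $\mathrm{Aut}_G(x)$.

**Definition 3.2 (Canonizer).** Let $G\le\mathrm{Sym}(S)$ act on a class of objects. A *$G$-canonizer* assigns to each object $x$ a left coset $\Lambda(x)\subseteq G$ of $\mathrm{Aut}_G(x)$ such that
$$\Lambda(hx)=\Lambda(x)h^{-1}\qquad(h\in G).$$
The object $gx$ is the same for all $g\in\Lambda(x)$ and is called the *canonical form* of $x$.

Two objects have the same canonical form exactly when they lie in the same $G$-orbit.

Groups are given by generators. Orbits, stabilizers and block systems in an explicitly listed $G$-set can be computed in polynomial time (Seress, 2003). So can the lexicographically least element of a coset, and a generating set that depends only on the group (Schweitzer & Wiebking, 2019). We may therefore assume that equal groups and equal cosets have equal encodings.

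We use four published results. A *labeling coset* is a left coset $C$ of a subgroup of $\mathrm{Sym}(S)$. A permutation $h$ acts on it by $C\mapsto Ch^{-1}$.

**Fact 3.3 (Wiebking, 2020).** Consider objects built from nodes and labeling cosets by repeatedly forming finite tuples and sets. They have a $\mathrm{Sym}(S)$-canonizer that takes time $N^{(\log n)^{O(1)}}$ on objects of size $N\ge n$.

**Fact 3.4 (Cameron, 1981; algorithmic form in Babai et al., 1987, and Babai, 2016).** Let $P$ be a primitive group of degree $\nu$. Either $|P|\le\mathrm{qp}(\nu)$, or one can find in polynomial time a normal subgroup $N$ of index at most $\mathrm{qp}(\nu)$, a block system of $N$, and an epimorphism $N\to\mathrm{Alt}(\Gamma)$. Under this epimorphism, the action on blocks is the action on the $i$-subsets of $\Gamma$, for some $1\le i\le|\Gamma|/2$.

**Fact 3.5 (Jordan-Liebeck; Dixon & Mortimer, 1996, Theorem 5.2A).** Let $|\Gamma|=r\ge100$ and $1\le a\le r/4$. If $K\le\mathrm{Alt}(\Gamma)$ has index less than $\binom ra$, then there is a $K$-invariant set $T$ with $|T|<a$ and $\mathrm{Alt}(\Gamma\setminus T)\le K$.

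**Fact 3.6 (Unaffected Stabilizer Theorem; Babai, 2016).** Let $K$ be a permutation group of degree at most $n$, and let $\varphi:K\to\mathrm{Alt}(D)$ be onto, with $|D|>\max\{8,2+\log n\}$. Then the pointwise stabilizer of $\{v:\varphi(K_v)=\mathrm{Alt}(D)\}$ still maps onto $\mathrm{Alt}(D)$.

## 4. Complete Test on Combinatorial Complexes

**Theorem 4.1.** *Given $G\le\mathrm{Sym}(S)$, there is a deterministic $G$-canonizer for combinatorial complexes on $S$ that runs in time $\mathrm{qp}(n)\,m^{O(1)}$. In particular, canonical forms, isomorphisms and generators of automorphism groups can be computed in this time, for CCs and for hypergraphs.*

This section states the ingredients. All proofs are in the appendices.

### 4.1. Message Passing with Cosets

A color records a type. We attach to it a coset, which also records how an object of that type is placed on the nodes.

**Definition 4.2 (Tagging).** A *tag* is a pair $(a,C)$ of a nonnegative integer and a labeling coset, with the action $h(a,C)=(a,Ch^{-1})$. A *tagging* of a finite $G$-set $X$ is a map $d$ from $X$ to tags. The group acts on taggings by $(hd)(x)=h\,d(h^{-1}x)$.

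A *canonizer for $(G,X)$* is a $G$-canonizer for all taggings of $X$. Its construction may depend on $G$ and $X$ in any deterministic way, but never on the tagging. An *aggregation* is one call of Fact 3.3 on an object of size $\mathrm{qp}(n)$, and so it takes time $\mathrm{qp}(n)$. We write $\mathrm{cost}(G,X)$ for the number of aggregations used by the canonizer we construct.

**Lemma 4.3.** *Canonizers can be built by the following rules. The additional work in each rule is polynomial in $n$ and in the sizes of the $G$-sets and taggings involved.*

1. *(Small sets) If $|X|\le\mathrm{qp}(n)$, one aggregation suffices.*
2. *(Unions) If $X$ is a disjoint union of $p$ invariant parts, its cost is the sum of their costs plus $p-1$.*
3. *(Subquotients) If $X$ is an equivariant image of an invariant subset of $Z$, then $\mathrm{cost}(G,X)\le\mathrm{cost}(G,Z)$.*
4. *(Fibers) If $X\to Y$ is an equivariant surjection with fibers $X_y$, then*
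$$\mathrm{cost}(G,X)\le\mathrm{cost}(G,Y)+\sum_{y\in Y}\mathrm{cost}(G_y,X_y).$$
5. *(Subgroups) If $|G:G'|\le\mathrm{qp}(n)$, then $\mathrm{cost}(G,X)\le1+|G:G'|\,\mathrm{cost}(G',X)$.*

### 4.2. Windows and Local Statistics

A *window* is a set $W\subseteq S$, and the *trace* of $\sigma$ on $W$ is $\sigma\cap W$. For a multiset $H$ of subsets of $S$, call $W$ *$G$-stable for $H$* if the multiset
$$\{\!\{g\sigma\cap W:\sigma\in H\}\!\}$$
is the same for every $g\in G$. Subsets and $G$-translates of stable windows are stable. The window $S$ is stable exactly when $G$ preserves $H$.

Put $L=\lceil\log n\rceil+10$.

**Definition 4.4 (Giant Window).** A $G$-orbit $\Omega\subseteq S$ is a *giant window* if it comes with an epimorphism $\varphi:G\to\mathrm{Alt}(\Gamma)$ such that:

- $r=|\Gamma|\ge100L^2$;
- $\varphi$ is trivial on the pointwise stabilizer of $\Omega$;
- $\varphi(G_v)\ne\mathrm{Alt}(\Gamma)$ for $v\in\Omega$.

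We let $G$ act on $\Gamma$ through $\varphi$. The proper subgroup $\varphi(G_v)$ has index at most $n$, so $r\le n$. Since $n<\binom rL$, Fact 3.5 gives a *support* $T_v\subseteq\Gamma$. It is the complement of the largest orbit of $\varphi(G_v)$, and hence $T_{gv}=gT_v$. All supports have the same size $j$, with $1\le j<L$, and every $j$-subset of $\Gamma$ occurs equally often. For $I\subseteq\Gamma$ put
$$W_I=\{v\in\Omega:T_v\cap I\ne\emptyset\},\qquad W_z=W_{\{z\}}.$$
Then $W_\Gamma=\Omega$, $W_{I\cup J}=W_I\cup W_J$, and $|W_z|=j|\Omega|/r\le|\Omega|/2$.

**Lemma 4.5.** *Let $\Omega$ be a $G$-orbit with $|\Omega|\ge2$. In time $\mathrm{qp}(n)$ one can find $G'\le G$ of index at most $\mathrm{qp}(n)$ such that either*

- *(a) all orbits of $G'$ on $\Omega$ have size at most $|\Omega|/2$, or*
- *(b) $\Omega$ is a giant window of $G'$.*

The next lemma is the main structural step. It shows that, in a giant window, only polynomially many windows $W_I$ need to be inspected, up to a factor $\mathrm{qp}(n)$.

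**Lemma 4.6.** *Let $\Omega$ be a giant window of $G$, and let $m$ be a positive integer. One can compute $t\le r$ with the following properties.*

1. *$\Gamma$ has at most $\mathrm{qp}(n)\,m^{20}$ subsets of size at most $t$.*
2. *Let $H$ be a multiset of at most $m$ subsets of $\Omega$ for which every $W_I$ with $|I|\le t$ is stable. Then $\widehat H=\{g\sigma:g\in G,\ \sigma\in H\}$ is an equivariant image of an invariant subset of*
$$\{(I,\sigma\cap W_I):|I|=t,\ \sigma\in\widehat H\}.$$
*In particular, $|\widehat H|\le\mathrm{qp}(n)\,m^{21}$. The subset and the map can be computed in time $\mathrm{qp}(n)\,m^{O(1)}$.*

### 4.3. The Refinement Step

We use Lemma 4.6 twice. The first use canonizes data attached to a family that $G$ already preserves.

**Theorem 4.7.** *If $X$ is a $G$-invariant family of $m$ subsets of $S$, then $(G,X)$ has a canonizer running in time $\mathrm{qp}(n)\,m^{O(1)}$.*

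The second use produces such data from a family $H$ that $G$ does not preserve. For a window $W$, define
$$\mathrm{Tr}(W)=\{g\sigma\cap W:g\in G,\ \sigma\in H\},\qquad X(W)=\{(gW,g\tau):g\in G,\ \tau\in\mathrm{Tr}(W)\}.$$
Thus $|X(W)|=|G\cdot W|\,|\mathrm{Tr}(W)|$, where $G\cdot W$ is the orbit of the set $W$.

**Lemma 4.8.** *Let $H$ be a family of at most $m$ subsets of $S$ that is not $G$-invariant. In time $\mathrm{qp}(n)\,m^{O(1)}$ one can find an unstable window $W$ with $|X(W)|\le\mathrm{qp}(n)\,m^{22}$. The same window is returned for $H$ and for $hH$, for every $h\in G$.*

The test for Theorem 4.1 first sorts the cells into families by rank and feature. It then repeats the following steps.

1. If $G$ preserves every family, return the current complex.
2. Let $H$ be the first family that $G$ does not preserve, and find $W$ by Lemma 4.8.
3. Tag each $(W',\tau)\in X(W)$ with the number of $\sigma\in H$ satisfying $\sigma\cap W'=\tau$, and with the coset $\mathrm{Sym}(S)$.
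4. Canonize this tagging by Theorem 4.7, obtaining a coset $gA$. Apply $g$ to the complex and replace $G$ by $gAg^{-1}$.

## 5. Consequences for Combinatorial Complex Neural Networks

An isomorphism-equivariant network must give the same value to two cells that are matched by an isomorphism. The coloring that separates all other pairs of cells is therefore the upper limit of expressive power.

**Corollary 5.1.** *In time $\mathrm{qp}(n)\,m^{O(1)}$ one can compute a coloring $c^*$ of the cells of a CC with the following property. For cells $\sigma,\tau$ of any two complexes, $c^*(\sigma)=c^*(\tau)$ if and only if an isomorphism of the complexes maps $\sigma$ to $\tau$. When CCWL is initialized with $c^*$, two complexes have equal histograms in all rounds if and only if they are isomorphic.*

This gives a valid form of the completeness statement in Anonymous (2026). Its separating power comes from the preprocessing. For complexes with many cells, that preprocessing takes polynomial time.

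**Corollary 5.2.** *There is a constant $a$ such that isomorphism, canonical forms and $c^*$ are computable in polynomial time on CCs with $m\ge2^{(\log n)^a}$. These include all simplicial complexes of dimension at least $(\log n)^a$, given by their full lists of faces.*

## 6. Conclusion

Isomorphism of combinatorial complexes can be decided at a cost polynomial in the number of cells, with a quasipolynomial factor that depends only on the nodes. Making that factor polynomial would place graph isomorphism in P. The result is theoretical: the exponents are large and have not been optimized, and we make no claim about practical running time.

## A. Message Passing with Cosets

***Proof of Lemma 4.3.*** We use one observation throughout. Suppose $d\mapsto d'$ is equivariant and $\mathrm{Aut}_G(d')=\mathrm{Aut}_G(d)$. Then a canonizer applied to $d'$ is a canonizer for $d$.

**(1)** Fix a representative $x_0$ of each orbit of $X$. Encode a point $x$ by the number of its orbit and by the labeling coset $E_x=\{g\in G:gx=x_0\}$. This encoding is injective, and $E_{hx}=E_xh^{-1}$ for $h\in G$. Replace the integers in the tags by their positions in sorted order, and write all integers as tuples of empty sets.

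Form the pair consisting of the labeling coset $G$ and the set of encoded points with their tags. A permutation fixes the coset $G$ exactly when it belongs to $G$. So the stabilizer of this pair in $\mathrm{Sym}(S)$ is $\mathrm{Aut}_G(d)$.

Fact 3.3 returns a coset $\pi\,\mathrm{Aut}_G(d)$. The set $G\pi^{-1}$ does not depend on the choice of $\pi$, and it is unchanged when $d$ is replaced by $hd$ with $h\in G$. Let $\mu$ be its least element. Then $\mu\pi\,\mathrm{Aut}_G(d)$ lies in $G$ and satisfies Definition 3.2.

**(2)** For two parts, canonize both restrictions of $d$. Use the resulting cosets as tags on a two-point set with trivial action, and apply (1). Iterate for more parts.

**(3)** Pull $d$ back to the invariant subset and add one to all its integers. Give the remaining points of $Z$ the tag $(0,\mathrm{Sym}(S))$. This operation is equivariant and preserves the stabilizer.

**(4)** For each orbit of $Y$, fix a representative $y_0$ and a canonizer $\Lambda_{y_0}$ for $(G_{y_0},X_{y_0})$. Let $d_y$ be the restriction of $d$ to $X_y$. Choose $u\in G$ with $uy=y_0$ and put
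$$C_y=\Lambda_{y_0}(u\,d_y)\,u.$$
By Definition 3.2, $C_y$ does not depend on $u$. All $g\in C_y$ give the same tagging $g\,d_y$ of $X_{y_0}$. Sort the distinct pairs $(y_0,g\,d_y)$ that occur, and let $a_y$ be the position of the pair belonging to $y$. Define $d'(y)=(a_y,C_y)$.

Replacing $d$ by $hd$ leaves the sorted list unchanged and gives $hy$ the tag $(a_y,C_yh^{-1})$. So $d\mapsto d'$ is equivariant, and $\mathrm{Aut}_G(d)\le\mathrm{Aut}_G(d')$.

Conversely, let $h$ fix $d'$ and let $g\in C_y$. Then $gh^{-1}\in C_{hy}$ and $a_{hy}=a_y$, so $g\,d_y=gh^{-1}d_{hy}$. Hence $h\,d_y=d_{hy}$ for all $y$, and $h$ fixes $d$. It remains to canonize $d'$ on $Y$.

**(5)** Apply (3) to the projection $X\times G/G'\to X$, and apply (4) and (1) to the projection onto $G/G'$. ∎

## B. Giant Windows

***Proof of Lemma 4.5.*** Choose a system of at least two blocks on which $G$ acts primitively, and apply Fact 3.4. If the primitive group has order at most $\mathrm{qp}(n)$, the kernel of this action satisfies (a).

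Otherwise let $G'$ be the preimage of $N$. If $G'$ is intransitive on $\Omega$, its orbits have equal size by normality, so (a) holds.

Suppose $G'$ is transitive, and let $\varphi:G'\to\mathrm{Alt}(\Gamma)$ be the induced map. If $|\Gamma|<100L^2$, then $\ker\varphi$ has index at most $\mathrm{qp}(n)$ in $G$ and satisfies (a). If $|\Gamma|\ge100L^2$, then (b) holds, because the stabilizer of a node fixes the $i$-subset that corresponds to its block. ∎

For the rest of this appendix, $\Omega$ is a giant window of $G$.

### B.1. Local Subgroups

For $T,I\subseteq\Gamma$ define
$$G[T]=\{g\in G:gv=v\text{ for all }v\in\Omega\setminus W_T\},\qquad V_I=\{v\in\Omega:T_v\subseteq I\}.$$
Then $V_I\subseteq W_I$ and $g\,G[T]\,g^{-1}=G[gT]$.

**Lemma B.1.** *If $|T|=5$, then $\varphi(G[T])=\mathrm{Alt}(T)$.*

*Proof.* An element of $G[T]$ stabilizes every $j$-subset of $\Gamma\setminus T$, since each is the support of a fixed node. So it fixes $\Gamma\setminus T$ pointwise. This gives one inclusion.

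For $D\subseteq\Gamma$ put $K_D=\varphi^{-1}(\mathrm{Alt}(D))$. Let $|D|=L$. If $T_v\cap D=\emptyset$, then $\mathrm{Alt}(D)\le\varphi(G_v)$, so $(K_D)_v$ maps onto $\mathrm{Alt}(D)$. Fact 3.6, applied to the action of $K_D$ on $\Omega$, gives $\varphi(G[D])\supseteq\mathrm{Alt}(D)$.

Since $r\ge L^2$, we can choose $L$-sets $D_0,\dots,D_j$ whose pairwise intersections all equal $T$. Each group $N_i=G[D_i]\cap K_T$ is normal in $K_T$ and maps onto $\mathrm{Alt}(T)$. The intersection of two normal subgroups contains their commutator, and $\mathrm{Alt}(T)$ is perfect. By induction, $N_0\cap\dots\cap N_j$ maps onto $\mathrm{Alt}(T)$.

A support that misses $T$ has only $j$ elements, so it misses some $D_i$ entirely. Therefore $N_0\cap\dots\cap N_j\le G[T]$. ∎

Consequently, if $|D|\ge5$, the groups $G[T]$ for the 5-sets $T\subseteq D$ generate a group whose image is $\mathrm{Alt}(D)$.

Fix $\sigma\subseteq\Omega$. A *core* of $\sigma$ is a set $I_0\subseteq\Gamma$ such that $G[T]$ fixes $\sigma$ for every 5-set $T$ disjoint from $I_0$.

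For a 5-set $T\subseteq I$, the group $G[T]$ preserves $V_I$. Call $T$ *active in $I$* if $G[T]$ does not fix $\sigma\cap V_I$. Equivalently, there is a *witness* $(v,g)\in V_I\times G[T]$ such that exactly one of $v$ and $gv$ lies in $\sigma$. A set that is active in $I$ is active in every superset of $I$.

**Lemma B.2.** *For each $k\ge1$, either $\sigma$ has a core of size at most $10k$, or some $I$ with $|I|\le10k+4L$ contains $2k$ disjoint 5-sets that are active in $I$.*

*Proof.* Assume there is no such core. We maintain a set $I$ with $\kappa<2k$ disjoint sets active in $I$, such that
$$|I|\le5\kappa+2L.$$
Start with $I=\emptyset$. Each step will increase $\kappa$ or finish the proof.

The union of the $\kappa$ active sets is not a core. So some 5-set $T$ disjoint from it has a witness $(v,g)$ in $\Omega$. Put $I'=I\cup T\cup T_v$. Then $T$ is active in $I'$, and $|I'|\le10k+4L$. Extend the $\kappa+1$ sets to a maximal disjoint family of $\kappa'$ sets active in $I'$. Let $I_0$ be their union.

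If $\kappa'\ge2k$, we are done. Otherwise, if $|I'\setminus I_0|\le2L$, continue with $I'$.

In the remaining case, choose $J\subseteq I'\setminus I_0$ of size $2L$. Let $M$ be generated by the groups $G[T']$ for the 5-sets $T'\subseteq I'\setminus I_0$. By maximality, $M$ fixes $\sigma\cap V_{I'}$. Also $\varphi(M)=\mathrm{Alt}(I'\setminus I_0)$.

Take one of the $\kappa'$ sets, say $T''$, with a witness $(v,g)$ in $V_{I'}$. Some $h\in M$ maps $T_v\setminus I_0$ into $J$. Since $h$ fixes $T''$, it normalizes $G[T'']$. Since $h$ also fixes $\sigma\cap V_{I'}$, the pair $(hv,hgh^{-1})$ is a witness in $V_{I_0\cup J}$. Thus all $\kappa'$ sets are active in $I_0\cup J$, which has size $5\kappa'+2L$. Continue with this set. ∎

### B.2. The Dimension Bound

***Proof of Lemma 4.6.*** Put $R=\lfloor r/5\rfloor$.

**Choice of $t$.** First suppose $m\ge\binom R{\lfloor R/10\rfloor}$. Then $m\ge10^{\lfloor r/50\rfloor}\ge2^{r/20}$. Take $t=r$. There are $2^r\le m^{20}$ subsets of $\Gamma$, and part 2 is immediate because $W_\Gamma=\Omega$.

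Otherwise let $k$ be the least integer with $\binom Rk>m$, so that $1\le k\le R/10$. Put
$$s=10k+5L,\qquad t=2s\le r/2.$$
By minimality of $k$, we have $\binom Rk\le Rm$. Hence
$$\sum_{i\le20k}\binom ri\le\Big(\frac{er}{20k}\Big)^{20k}\le\Big(\frac Rk\Big)^{20k}\le\binom Rk^{20}\le(Rm)^{20}.$$
Allowing $10L$ further elements multiplies this count by at most $(r+1)^{10L}$. This proves part 1.

**An upper bound on dimension.** For $|I|\le s$, let $F_I$ be the space of real functions on $\widehat H$ that depend only on the trace on $V_I$. The sum $U$ of these spaces is $G$-invariant.

For $f\in U$, the square $f^2$ is a sum of functions, each depending only on the trace on some $W_I$ with $|I|\le t$. These windows are stable. Therefore
$$\sum_{\sigma\in H}f(g\sigma)^2$$
does not depend on $g\in G$. In particular, if $f$ vanishes on $H$, it vanishes on all of $\widehat H$. Restriction to $H$ is thus injective on $U$, and
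$$\dim U\le m.\tag{1}$$

**Every $\sigma\in\widehat H$ has a core of size at most $10k$.** Suppose some $\sigma$ does not. Take $I$ from Lemma B.2 and enlarge it to size $s$. Choose disjoint 5-sets $T_1,\dots,T_R$ such that $T_1,\dots,T_{2k}$ are active in $I$ and
$$I=T_1\cup\dots\cup T_{2k+L}.$$

Let $\pi_i$ be the projection on $U$ given by averaging over $G[T_i]$. By Lemma B.1, the groups $G[T_i]$ normalize one another, so the projections commute. This gives a direct sum
$$U=\bigoplus_{B\subseteq\{1,\dots,R\}}U_B,$$
where $\pi_i$ is zero on $U_B$ for $i\in B$ and is the identity on $U_B$ for $i\notin B$.

Every permutation of the sets $T_i$ is induced by an even permutation of $\Gamma$, since the parity can be corrected inside $T_1$. It is therefore induced by an element of $G$. Hence $\dim U_B$ depends only on $|B|$.

Let $M$ be generated by all the $G[T_i]$. It preserves $V_I$. Let $O$ be the $M$-orbit of $\sigma\cap V_I$. For $\tau\in O$, consider the indicator function of the members of $\widehat H$ whose trace on $V_I$ is $\tau$. These functions are nonzero and are supported on disjoint sets. They span a copy of the permutation module $\mathbb R^O$ inside $U$. On this copy:

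- For $i>2k+L$, the group $G[T_i]$ fixes $V_I$ pointwise, so $\pi_i$ is the identity.
- For $i\le2k$, the group $G[T_i]$ is normal in $M$ and moves a point of $O$. So all its orbits on $O$ have size at least two. The rank of $\pi_i$ is the number of these orbits, which is at most $|O|/2$.

It follows that $\sum_{i\le2k}(1-\pi_i)$ has average eigenvalue at least $k$ on $\mathbb R^O$. So $U_B\ne0$ for some $B$ with
$$k\le|B|\le2k+L\le R-k.$$
Then $\dim U\ge\binom R{|B|}\ge\binom Rk>m$, which contradicts (1).

**Recovering a set from its trace.** Let $Z$ consist of the pairs $(I,\sigma\cap W_I)$ such that $|I|=t$, $\sigma\in\widehat H$, and $I$ contains a core of $\sigma$ of size at most $10k$. This set is invariant, and every $\sigma\in\widehat H$ contributes a pair.

Suppose $\sigma$ and $\sigma'$ contribute the same pair. Let $I_0\subseteq I$ be the union of their two cores. The groups $G[T]$ for the 5-sets $T$ disjoint from $I_0$ generate a group that fixes both sets and induces $\mathrm{Alt}(\Gamma\setminus I_0)$. Since $|I\setminus I_0|\ge10L>j$, this group can move any node of $\Omega$ into $V_I$. The two sets agree on $V_I$, so $\sigma=\sigma'$.

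We thus have an equivariant surjection $Z\to\widehat H$. By stability, $\widehat H$ has at most $m$ traces on each $W_I$, which gives the size bound. Finally, $\widehat H$ can be listed by closing $H$ under the generators of $G$. Cores can be found by trying all sets of size at most $10k$ and testing the generators of the groups $G[T]$. ∎

## C. Proofs of the Theorems

### C.1. Invariant Families

***Proof of Theorem 4.7.*** We give a recursion on triples $(G,\Omega,X)$, where $\Omega\subseteq S$ is invariant and $X$ is a nonempty invariant family of subsets of $\Omega$. Let $\beta(w,m)$ be the largest ratio $\mathrm{cost}(G,X)/|X|$ when $|\Omega|\le w$ and all orbits on $X$ have size at most $m$. Here $w$ and $m$ may be real. Rule numbers refer to Lemma 4.3.

First split $X$ into orbits by rule 2, which adds at most one to the ratio. So assume that $X$ is one orbit, and write $m=|X|$ and $w=|\Omega|$. If $m\le2$, use rule 1. This includes the case $w=1$.

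**Case 1: $G$ is intransitive on $\Omega$.** Write $\Omega=\Omega_1\sqcup\Omega_2$ with nonempty invariant parts of sizes $w_1,w_2$. Apply rule 4 to $\sigma\mapsto\sigma\cap\Omega_1$. Each fiber is identified with a family of subsets of $\Omega_2$. The cost is at most
$$m\big(\beta(w_1,m)+\beta(w_2,m)\big).$$

In the remaining cases $G$ is transitive on $\Omega$. We take $G'$ from Lemma 4.5 and use rule 5, which multiplies the cost by at most $\mathrm{qp}(n)$.

**Case 2: all $G'$-orbits on $\Omega$ have size at most $w/2$.** Apply rule 4 repeatedly, forgetting the trace on one orbit at a time. The cost for $G'$ is at most $1+nm\,\beta(w/2,m)$.

Otherwise $\Omega$ is a giant window of $G'$. Split $X$ into $G'$-orbits by rule 2, and treat each orbit $X'$ by one of the next two cases.

**Case 3: for some $z\in\Gamma$ and $\sigma\in X'$, the $G'_z$-orbit of $\sigma\cap W_z$ has more than $\sqrt m$ elements.** Let $Z$ be the $G'$-orbit of $(z,\sigma)$, and let $Y$ be the $G'$-orbit of $(z,\sigma\cap W_z)$. Then $|Y|\le|Z|\le r|X'|$. Since $Z$ maps onto $X'$, rule 3 reduces the task to $Z$.

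Apply rule 4 to $Z\to Y$ and then to $Y\to\Gamma$.

- A fiber of $Z\to Y$ is a family of subsets of $\Omega$. Its size is $|G'_z\cdot\sigma|\,/\,|G'_z\cdot(\sigma\cap W_z)|$, which is less than $\sqrt m$.
- A fiber of $Y\to\Gamma$ is a family of at most $m$ subsets of a window of size at most $w/2$.

Rule 1 handles $\Gamma$. The cost for $X'$ is at most
$$1+r|X'|\big(\beta(w,\sqrt m)+\beta(w/2,m)\big).$$

**Case 4: all these orbits have at most $\sqrt m$ elements.** Take $t$ from Lemma 4.6. For $0\le i\le t$, put
$$X_i=\{(I,\sigma\cap W_I):|I|=i,\ \sigma\in X'\}.$$
These sets have total size at most $\mathrm{qp}(n)\,m^{20}|X'|$. Since $X'$ is invariant, all windows are stable for it. So Lemma 4.6 and rule 3 reduce the task for $X'$ to $X_t$.

We now reduce $X_i$ to $X_{i-1}$. The set
$$X_i^+=\{(I,z,\tau):(I,\tau)\in X_i,\ z\in I\}$$
maps onto $X_i$, so by rule 3 it suffices to treat $X_i^+$. Apply rule 4 to the two maps
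$$(I,z,\tau)\ \longmapsto\ (I\setminus z,\ z,\ \tau\cap W_{I\setminus z})\ \longmapsto\ (I\setminus z,\ \tau\cap W_{I\setminus z})\in X_{i-1}.$$

In a fiber of the first map, an element is determined by $\tau\cap W_z$. The stabilizer of the fiber lies in $G'_z$. So the fiber is an invariant family of subsets of $W_z$ whose orbits have size at most $\sqrt m$. Fibers of the second map have at most $r$ elements and are handled by rule 1. Thus
$$\mathrm{cost}(G',X_i)\le\mathrm{cost}(G',X_{i-1})+|X_{i-1}|+r|X_i|\,\beta(w/2,\sqrt m).$$
Since $X_0$ is a single point, the cost for $X'$ is at most $\mathrm{qp}(n)\,m^{20}|X'|\,\beta(w,\sqrt m)$.

**Solving the recurrence.** We have $\beta(w,m)\le2$ if $m\le2$ or $w<2$. Otherwise, for one fixed $Q=\mathrm{qp}(n)\ge2$, the four cases bound $\beta(w,m)$ by the larger of
$$\max_{\substack{w_1,w_2\ge1\\ w_1+w_2\le w}}\big(1+\beta(w_1,m)+\beta(w_2,m)\big)
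\quad\text{and}\quad
Q\,\beta(w/2,m)+Q\,m^{20}\beta(w,\sqrt m).\tag{2}$$
Let $\alpha=\log(2Q)\ge2$, and let $\lambda(m)$ be the least integer $\lambda\ge0$ with $m\le2^{2^\lambda}$. We claim that
$$\beta(w,m)\le2\,w^\alpha(2Q)^{\lambda(m)}m^{40}.\tag{3}$$

Use induction on $\lambda(m)$ and then on $\lfloor w\rfloor$. The first expression in (2) satisfies the bound because $(w_1+w_2)^\alpha\ge w_1^\alpha+w_2^\alpha+1$. In the second, each summand is at most half the right side of (3), because $2^\alpha=2Q$ and $\lambda(\sqrt m)=\lambda(m)-1$. This proves (3).

As $w\le n$ and $m\le2^n$, the total number of aggregations is at most $\mathrm{qp}(n)\,m^{41}$. The recursion has depth polynomial in $n$, and each leaf is an aggregation. Every $G$-set that occurs has at most $\mathrm{qp}(n)\,m^{21}$ elements. So the total time is $\mathrm{qp}(n)\,m^{O(1)}$. No choice in the construction depends on the tagging. ∎

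### C.2. Finding a Small Unstable Window

***Proof of Lemma 4.8.*** We may take $m=|H|$. Stability always refers to the given group $G$ unless stated otherwise. We use two bounds:
$$|\mathrm{Tr}(W)|\le m\ \text{ if $W$ is stable},\qquad|\mathrm{Tr}(W\cup W')|\le|\mathrm{Tr}(W)|\,|\mathrm{Tr}(W')|.\tag{4}$$

A window $W$ is stable exactly when the count
$$(W',\tau)\mapsto|\{\sigma\in H:\sigma\cap W'=\tau\}|,\qquad W'\in G\cdot W,\tag{5}$$
is $G$-invariant. We can test this in time polynomial in $n$, $m$ and $|G\cdot W|$, by listing the nonzero counts and checking the generators.

We maintain a subgroup $K\le G$ and a $K$-invariant unstable window $\Omega$. Start with $(G,S)$ and apply the appropriate step below.

1. **$|\Omega|=1$.** Return $\Omega$. Then $|X(\Omega)|\le2n$.

2. **$K$ has several orbits $\Omega_1,\dots,\Omega_p$ on $\Omega$.** If one is unstable, continue with the first such orbit. Otherwise return the first unstable union $W=\Omega_1\cup\dots\cup\Omega_i$. It is $K$-invariant and is a union of two stable windows. By (4), $|X(W)|\le|G:K|\,m^2$.

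3. **$K$ is transitive on $\Omega$ and $|\Omega|\ge2$.** Take $K'$ from Lemma 4.5. In case (a), continue with $(K',\Omega)$. In case (b), take $t$ from Lemma 4.6 and test one window $W_I$ for each size $|I|=1,\dots,t$. Sets $I$ of equal size give $K'$-conjugate windows, so this covers them all. There are three outcomes.

   - *$W_z$ is unstable.* Continue with $(K'_z,W_z)$.

   - *The first unstable $W_I$ has $|I|\ge2$.* Return it. It is the union of the stable windows $W_{I\setminus z}$ and $W_z$, for any $z\in I$. Hence
   $$|X(W_I)|\le|G:K'|\binom r{|I|}m^2\le|G:K'|\,\mathrm{qp}(n)\,m^{22}.$$

   - *All tested windows are stable.* Return $\Omega$. For each $g\in G$, the multiset of traces of $gH$ on $\Omega$ satisfies the hypothesis of Lemma 4.6 for $K'$. Its $K'$-closure therefore has at most $\mathrm{qp}(n)\,m^{21}$ members. The set $\mathrm{Tr}(\Omega)$ is the union of these closures over representatives of the right cosets $K'g$. Hence
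   $$|X(\Omega)|\le|G:K'|^2\,\mathrm{qp}(n)\,m^{21}.$$

Each execution of step 3 multiplies the index by at most $\mathrm{qp}(n)$. Between two executions, the size of the window drops by at least half. So all indices remain at most $\mathrm{qp}(n)^{1+\log n}=\mathrm{qp}(n)$. This gives the size bound. It also shows that every tested window has an orbit of size at most $\mathrm{qp}(n)\,m^{20}$, which gives the time bound.

The procedure uses $H$ only through $|H|$ and the answers to the stability tests. These are the same for $H$ and $hH$, so it returns the same window for both. ∎

### C.3. The Complete Test

***Proof of Theorem 4.1.*** Run the four steps of Section 4.3. The pairs in $X(W)$ are subsets of two disjoint copies of $S$, on which $G$ acts diagonally. So Theorem 4.7 applies with $2n$ nodes, and each round takes time $\mathrm{qp}(n)\,m^{O(1)}$.

*Termination.* The group $A$ is the stabilizer in $G$ of the count (5). Since $W$ is unstable, $A$ is a proper subgroup. The order of the current group therefore drops by at least half in each round, and there are at most $\log(n!)$ rounds.

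*Automorphisms.* Let $G_0$ be the initial group. We claim that the current group always contains every element of $G_0$ that preserves the current complex. This holds at the start. In each round, such an element preserves the count (5), so it lies in $A$. The complex and $A$ are then both transformed by $g$, which proves the claim. At termination the current group preserves the complex, so it equals the stabilizer of the final complex in $G_0$.

*Canonicity.* Suppose two runs have the same current group $G$, and their complexes satisfy $\mathcal K_2=h\mathcal K_1$ with $h\in G$. If one run stops, then $G$ preserves its complex. Hence $\mathcal K_1=\mathcal K_2$, and the other run stops too.

Otherwise both runs select the same rank and feature. By Lemma 4.8 they select the same window $W$, and so the same set $X(W)$. Their taggings satisfy $d_2=hd_1$. The returned cosets therefore satisfy
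$$g_2A_2=g_1A_1h^{-1}.$$
Write $g_2=g_1ah^{-1}$ with $a\in A_1$. Then
$$g_2A_2g_2^{-1}=g_1A_1g_1^{-1},\qquad g_2\mathcal K_2=(g_1ag_1^{-1})\,g_1\mathcal K_1.$$
So the runs again have the same group, and their complexes lie in one orbit of it. By induction, complexes in the same $G_0$-orbit produce the same final complex.

The product of the applied permutations maps the input to this final complex. Together with the final group, it gives the coset of all elements of $G_0$ that do so. This coset satisfies Definition 3.2. Taking $G_0=\mathrm{Sym}(S)$ gives the remaining assertions. ∎

***Proof of Corollary 5.1.*** For a complex $\mathcal K$, compute the canonical form $\mathcal K^*=g\mathcal K$ and its automorphism group. Compute the orbits of this group on the $m$ cells. Let $c^*(\sigma)$ be the pair consisting of $\mathcal K^*$ and the lexicographically least cell in the orbit of $g\sigma$. This pair does not depend on the choice of $g$.

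Two cells get equal pairs exactly when an isomorphism maps one to the other. Hence non-isomorphic complexes already have different histograms at initialization. Isomorphic complexes have equal histograms in every round, because CCWL updates commute with isomorphisms. ∎

***Proof of Corollary 5.2.*** Choose $a$ so that the factor $\mathrm{qp}(n)$ in Theorem 4.1 and Corollary 5.1 is $2^{O((\log n)^a)}$. If $m\ge2^{(\log n)^a}$, this factor is $m^{O(1)}$. A simplicial complex of dimension $d$ has at least $2^{d+1}-1$ faces, which gives the last claim. ∎
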